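# Curvature of the Value Function in Pricing and Inventory Control for Substitutable Products

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which matrices occur as Hessians of the value function in Song and Xue's dynamic pricing and inventory model. We fix the revenue function and a box of feasible market shares, and we vary the horizon, the costs and the noise. Each product's demand is a random affine function of its own share. For symmetric linear demand and for logit demand, the revenue curvature is summarized by one inverse M-matrix $K$. We prove that dynamic programming can reverse the sign of the interaction between any two products. However, it cannot make the normalized interaction between two groups of products stronger than it is in $K$. Every entrywise product of $K$ with a covariance matrix is a limit of negative Hessians of two-period systems. No other matrix occurs, at any horizon, if and only if $[1/K_{jk}]$ has exactly one positive eigenvalue. This condition holds for logit demand, for ultrametric $K$, and for substitution graphs without cycles of length four or more.

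**Keywords:** Inventory; Dynamic Pricing; Substitution; Inverse M-matrices; Hadamard Product; Nevanlinna–Pick Kernels.

## 1 Introduction

A retailer who prices substitutes jointly makes the value of each product's stock depend on the stock of the others. The Hessian of the value function records this dependence. In the current period, the products interact only through revenue. Over many periods, that interaction is repeatedly averaged over demand and re-optimized, and it is unclear what remains of it.

Song and Xue (2007) study this setting with backlogging and linear costs. For their monotonicity results, they assume that the negative Hessian of the revenue function is an inverse M-matrix. They carry this structure through the dynamic program for two products with additive noise. For more products, they identify the addition of inverse M-matrices as the obstacle.

We take a different question as our starting point: *given the revenue function, what is the set of all Hessians that the dynamic program can produce?* A description of this set settles every question about which closed conditions on the Hessian hold regardless of costs, noise and horizon.

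In Section 3, we present the demand model. Market shares range over a box, and each product's demand is a random affine function of its own share. The revenue curvature is summarized by an inverse M-matrix $K$. Symmetric linear demand and logit demand are special cases.

In Section 4, we introduce a family of concavity properties that survive both expectation and optimization, for any number of products. They require no smoothness of the value function.

Section 5 contains the main results. The normalized interaction between two groups of products never exceeds its value in $K$. For a pair of products, this reads

$$
\left|\frac{\partial^2V_t}{\partial x_j\partial x_k}\right|\le \frac{K_{jk}}{\sqrt{K_{jj}K_{kk}}}\,
\sqrt{\frac{\partial^2V_t}{\partial x_j^2}\,\frac{\partial^2V_t}{\partial x_k^2}} .
$$

The constant is sharp for both signs of the cross-partial. When $[1/K_{jk}]$ has exactly one positive eigenvalue, we determine the whole set: $B$ is a limit of negative Hessians if and only if $[B_{jk}/K_{jk}]$ is positive semidefinite. For every other $K$, this description is false.

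Section 6 derives consequences for base-stock levels and prices and gives a numerical example. Section 7 concludes. The proofs are collected in the Appendix.

## 2 Related Literature

Federgruen and Heching (1999) established the base-stock list-price policy for one product. Zhu and Thonemann (2009) and Ceryan et al. (2013) analyzed two substitutable products. Song and Xue (2007) treated any number of products, using market shares as decisions. We adopt their formulation and their inverse M-matrix condition. A journal article on the same model (*M&SOM*, doi:10.1287/msom.2022.0227) also gives conditions under which base-stock levels decrease in the overstock levels.

A second stream develops general notions of substitutability. Chen and Li (2021, 2024) use $M^\natural$-convexity and S-convexity to obtain monotone solutions. These properties prescribe signs, and they are not closed under addition in general. Our properties restrict magnitudes. They define closed convex cones, so they fit the induction scheme of Smith and McCardle (2002). One of them is a weak form of Rosen's (1965) diagonal concavity. The inequality behind our maximization step is familiar from the theory of shorted operators (Anderson and Trapp 1975).

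A third stream studies the decay of sensitivity in networks. Shin et al. (2022) prove exponential decay for graph-structured programs under second-order regularity conditions. Lin et al. (2022) do so for multi-period problems with smooth costs and strongly convex node costs, and they apply the result to multi-product pricing. Sperl et al. (2023) use a decay assumption to approximate value functions. Our bound concerns a stochastic program with piecewise linear inventory costs, and it gives the best constant for each pair of product groups.

Finally, the eigenvalue condition is known in interpolation theory. By results of McCullough (1992) and Quiggin (1993), it characterizes complete Nevanlinna–Pick kernels; see Agler and McCarthy (2000, Theorem 1.2 and Corollary 1.12). Lemma 1 below comes from that work. Sobolev kernels on an interval and kernels on trees are known examples (Quiggin 1993, Rochberg 2019), and these overlap with Proposition 2(a) and (b). To our knowledge, the connection with dynamic programming is new, as are Theorems 1–4.

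## 3 Demand Model and Preliminaries

The products are indexed by $\mathcal J=\{1,\dots,J\}$, with $J\ge2$. We write $\circ$ for the entrywise product and $A\succeq0$ when $A$ is symmetric positive semidefinite. Other inequalities between vectors or matrices are entrywise. By Schur's product theorem, $A\succeq0$ and $B\succeq0$ imply $A\circ B\succeq0$. For index sets $L,L'$, the submatrices $A(L,L')$ and $A(L)=A(L,L)$ have their usual meaning, and $L^c=\mathcal J\setminus L$.

A symmetric matrix $K$ is an *inverse M-matrix* if $W=K^{-1}$ is positive definite with nonpositive off-diagonal entries. Every principal submatrix of $W$ then has a nonnegative inverse. Block inversion gives

$$
K(L)^{-1}K(L,L^c)=-W(L,L^c)W(L^c)^{-1}\ge0, \tag{1}
$$

$$
K(L^c)-K(L^c,L)K(L)^{-1}K(L,L^c)=W(L^c)^{-1}\ge0. \tag{2}
$$

The *substitution graph* joins $j\ne k$ when $W_{jk}<0$. It is connected exactly when all entries of $K$ are positive.

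### 3.1 General Demand Model

The market-share vector $q$ ranges over a box $\mathcal Q=\prod_j[\underline q_j,\bar q_j]$, where $0\le\underline q_j<\bar q_j$. The revenue rate $r$ is continuous on $\mathcal Q$. In the interior, it is twice continuously differentiable and $K_q=-\nabla^2r(q)$ is positive definite.

Demand for product $j$ in period $t$ is

$$
d_{jt}(q)=\Lambda_{jt}q_j+\varepsilon_{jt},\qquad E\Lambda_{jt}=\mu_t>0,\quad E\varepsilon_{jt}=0. \tag{3}
$$

The random variables are integrable and independent across periods. Within a period, their joint distribution is arbitrary. Model (3) contains the three forms named by Song and Xue:

- *Additive-I*, where $\Lambda_{jt}=\mu_t$.
- *Additive-Diag*, where $\varepsilon_{jt}=0$.
- *Multiplicative*, where $\varepsilon_{jt}=0$ and $\Lambda_{jt}$ is common to all products.

For a symmetric matrix $K$ with positive entries, define the closed convex cone

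$$
\mathcal C(K)=\{K\circ\Sigma:\Sigma\succeq0\}.
$$

The following assumption is in force throughout.

**Assumption 1** *There is a symmetric inverse M-matrix $K$ with positive entries such that (a) $K_q\in\mathcal C(K)$ for every interior $q$, and (b) $K$ is a limit of matrices $K_q$.*

### 3.2 Special Case 1: Linear Demand

Let $q=a-Up$. Then $K_q=U^{-1}+U^{-\top}$ is constant. Assumption 1 is therefore Song and Xue's inverse M-matrix condition, together with connectedness of the substitution graph. In particular, it holds with $K=2U^{-1}$ when $U$ is symmetric, positive definite and irreducible, with nonpositive off-diagonal entries. We call this case *symmetric linear demand*.

### 3.3 Special Case 2: Logit Demand

Let $q_0=1-\sum_jq_j$ and $r(q)=\sum_jq_j(\Theta_j+\ln q_0-\ln q_j)$. Then

$$
K_q=\operatorname{Diag}(1/q_j)+\alpha(q)\mathbf 1\mathbf 1^\top,\qquad \alpha(q)=q_0^{-1}+q_0^{-2}.
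$$

For this model we always require $\sum_j\bar q_j<1$.

**Proposition 1** *The logit model satisfies Assumption 1 with $K=K_{\bar q}$.*

## 4 A Property Preserved by the Dynamic Program

### 4.1 Dynamic Programming Formulation

Let $x$ and $y$ be the inventory vectors before and after ordering. Let $c_t,h_t,b_t\ge0$ be the unit purchasing, holding and backorder costs, and let $\beta\in(0,1]$ be the discount factor. We require $-h_t<c_t-\beta c_{t+1}<b_t$, so that optimal decisions exist. With $\hat H_t(s)=h_t^\top s^++b_t^\top s^-$, Song and Xue's recursion is $V_{T+1}=0$ and

$$
V_t(x)=\max_{y\ge x,\;q\in\mathcal Q}G_t(y,q),
$$

$$
G_t(y,q)=\beta\mu_t\big(r(q)-c_{t+1}^\top q\big)+(\beta c_{t+1}-c_t)^\top y+E\big[(\beta V_{t+1}-\hat H_t)(y-d_t(q))\big].
$$

By induction, each $V_t$ is concave, Lipschitz and bounded above. We write $\nabla^2V_t(x)$ at points where $V_t$ has a second-order Taylor expansion. By Alexandrov's theorem, almost every point qualifies.

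Keep $r$ and $\mathcal Q$ fixed. A *system* is a choice of $T$, $\beta$, the costs and the distributions in (3). Our object of study is

$$
\mathcal H=\text{closure of }\{-\nabla^2V_t(x):\text{ all systems, periods } t \text{ and states } x\}.
$$

### 4.2 N-Concavity

**Definition 1** A symmetric matrix is *Lorentzian* if its entries are positive and it has exactly one positive eigenvalue, counting multiplicity.

**Lemma 1** *Let $N$ be symmetric with positive entries, and fix any $k$. Then $N$ is Lorentzian if and only if*

$$
F=\Big[1-\frac{N_{ij}N_{kk}}{N_{ik}N_{jk}}\Big]_{i,j}\succeq0 .
$$

Each variable of the dynamic program belongs to one product. Suppose that variable $a$ belongs to product $j(a)$. For a matrix $A$ indexed by variables and a $J\times J$ matrix $N$, we write $N\circ A=[N_{j(a)j(a')}A_{aa'}]$.

**Definition 2** A finite concave function $f$ on an open convex set is *$N$-concave* if $N\circ(-\nabla^2f)\succeq0$ in the sense of distributions. Equivalently, the inequality holds pointwise for every mollification of $f$, wherever that mollification is defined.

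This condition is linear in $f$, so it passes to sums. The Lorentzian signature makes it pass to maxima as well.

**Lemma 2** *Let $N$ be Lorentzian.*

*(a) Concave functions of one variable are $N$-concave. Nonnegative linear combinations and finite pointwise limits of $N$-concave functions are $N$-concave.*

*(b) If $f$ is $N$-concave on $\mathbb R^n$, it remains so when each argument is replaced by an affine function of variables belonging to the same product.*

*(c) Let $Z$ be a compact box with nonempty interior. Let $f$ be continuous on $\mathbb R^n\times Z$ and $N$-concave in the interior. Then $g(x)=\max_{z\in Z}f(x,z)$ is $N$-concave.*

*(d) If $f$ is $N$-concave and has a second-order expansion at $x$, then $N\circ(-\nabla^2f(x))\succeq0$.*

**Theorem 1** *Let $N$ be Lorentzian with $N\circ K\succeq0$. Then, in every system, all the functions $G_t$ and $V_t$ are $N$-concave. Hence $N\circ B\succeq0$ for every $B\in\mathcal H$.*

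## 5 Curvature of the Value Function

### 5.1 Strength of the Interactions

Let $B\succeq0$, and let $L_1,L_2$ be disjoint nonempty sets of products. Define $\rho(B;L_1,L_2)$ as the smallest $\rho\ge0$ such that

$$
|v_1^\top Bv_2|\le\rho\sqrt{(v_1^\top Bv_1)(v_2^\top Bv_2)}
$$

whenever $v_i$ is supported on $L_i$. If $B$ were a covariance matrix, this would be the largest canonical correlation between the two groups. It does not depend on the units in which the products are measured. For two single products, put $\rho_{jk}=K_{jk}/\sqrt{K_{jj}K_{kk}}$.

**Theorem 2** *Under Assumption 1, for every $B\in\mathcal H$ and all disjoint nonempty $L_1,L_2$,*

$$
\rho(B;L_1,L_2)\le\rho(K;L_1,L_2).
$$

The inverse M-matrix condition matters here. Consider a quadratic revenue function with curvature

$$
\begin{bmatrix}5&1&3\\1&5&3\\3&3&5\end{bmatrix}.
$$

This matrix is positive and positive definite, but it is not an inverse M-matrix. Its Schur complement with respect to product 3 arises in a one-period system (see the proof of Theorem 4). There, the interaction between products 1 and 2 has strength $1/4$, whereas $\rho_{12}=1/5$.

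### 5.2 Sign of the Interactions

**Theorem 3** *Under Assumption 1, $\mathcal C(K)\subseteq\mathcal H$. For any given $\beta$, the approximating systems can be taken to have two periods, time-invariant costs and finitely many demand scenarios. For linear demand with $\underline q=0$, they can be taken to have nonnegative Additive-Diag demand.*

The mechanism is a hedge. Raising the shares by $v$ adds the random vector $(\Lambda_t-\mu_t\mathbf 1)\circ v$ to the demand error. If future losses have curvature $K$, the expected quadratic loss is proportional to $v^\top(K\circ\operatorname{Cov}\Lambda_t)v$. When two volumes are negatively correlated, selling more of one product offsets the risk of selling more of the other. The two inventories can then become complements.

Taking $\Sigma=\mathbf 1\mathbf 1^\top$ shows that $K\in\mathcal H$, so Theorem 2 is sharp for all $L_1,L_2$. Letting $\Sigma$ range over correlation matrices gives more.

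**Corollary 1** *Fix $j\ne k$. As $B$ ranges over the matrices in $\mathcal H$ with $B_{jj}B_{kk}>0$, the ratio $B_{jk}/\sqrt{B_{jj}B_{kk}}$ takes exactly the values in $[-\rho_{jk},\rho_{jk}]$.*

In particular, Song and Xue's two-product submodularity result for Additive-I demand (their Proposition 7) does not extend to Additive-Diag demand.

### 5.3 The Set of All Hessians

**Theorem 4** *Under Assumption 1, $\mathcal H=\mathcal C(K)$ if and only if $[1/K_{jk}]$ has exactly one positive eigenvalue. If this condition fails, some deterministic one-period system has a negative Hessian outside $\mathcal C(K)$.*

When the condition holds, two-period systems already generate $\mathcal H$, and membership in $\mathcal H$ is decided by one semidefiniteness test. We next identify demand structures that satisfy it. Call $K$ *ultrametric* if $K_{ij}\ge\min\{K_{ik},K_{kj}\}$ for all $i,j,k$.

**Proposition 2** *Let $K$ be a symmetric inverse M-matrix with positive entries.*

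*(a) If $K$ is ultrametric, then $[1/K_{jk}]$ is Lorentzian.*

*(b) The same holds if the substitution graph has no cycle of length four or more. This covers all trees and all models with $J\le3$.*

*(c) Every connected graph containing a cycle of length four or more is the substitution graph of a symmetric linear model for which $[1/K_{jk}]$ is not Lorentzian.*

The logit matrix is ultrametric, and the answer takes an explicit form.

**Corollary 2** *For logit demand with any number of products, let $\kappa_j=1/(1+\alpha(\bar q)\bar q_j)$. Then*

$$
\mathcal H=\{B:\ B-\operatorname{Diag}(\kappa_jB_{jj})\succeq0\}.
$$

## 6 Implications for Inventory and Pricing Decisions

### 6.1 Responses to Overstock

Let $y^*$ be the inventory part of an unconstrained maximizer of $G_t$. As in Song and Xue, let $y_j^*(x_k)$ be the best level of product $j$ when $y_k$ is fixed at $x_k$ and all other levels are free.

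**Corollary 3** *(a) Let $g(y_j,y_k)$ be the maximum of $G_t$ over all other variables. Suppose that $g$ is twice continuously differentiable near $(y_j^*,y_k^*)$, with negative definite Hessian. Then, at $x_k=y_k^*$ and $x_j=y_j^*$,*

$$
0\le\frac{dy_j^*(x_k)}{dx_k}\cdot\frac{dy_k^*(x_j)}{dx_j}\le\rho_{jk}^2 .
$$

*(b) Consider symmetric linear Additive-I demand, on an open set of states where the optimal shares are interior. Wherever the optimal price vector $p^*$ is differentiable,*

$$
\Big(\frac{\partial p_j^*}{\partial x_k}\Big)^2\le\rho_{jk}^2\,\frac{\partial p_j^*}{\partial x_j}\,\frac{\partial p_k^*}{\partial x_k}.
$$

Distant products remain nearly independent, however long the horizon. Scale $W$ to have unit diagonal, write the result as $I-A$, and let $\delta\in(0,1)$ be the spectral radius of $A$.

**Corollary 4** *If $L_1$ and $L_2$ are at distance $m$ in the substitution graph, then every $B\in\mathcal H$ satisfies*

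$$
\rho(B;L_1,L_2)\le\frac1{\cosh\big(m\operatorname{arccosh}(1/\delta)\big)} .
$$

### 6.2 Numerical Example

We illustrate the change of sign with $J=T=2$, $\beta=1$ and $\mathcal Q=[0,\frac12]^2$. Prices are $p_1=30-40q_1-20q_2$ and $p_2=30-20q_1-40q_2$, so $\rho_{12}=1/2$. For both products and at all times, $c=24$, $h=6$ and $b=65.7$.

Second-period demand is $1000q$. First-period demand is $\Lambda\circ q$. The vector $\Lambda/10^4$ equals $(1,3)$, $(3,1)$ or $(4,4)$, with probabilities $0.45$, $0.45$ and $0.1$.

Take $y=x=(175,175)$ and $q=(0.005,0.005)$. The ending inventories are $(125,25)$, $(25,125)$ and $(-25,-25)$. By formula (7) in the Appendix, the gradients of $V_2-\hat H_1$ at these points are $(-11,-7)$, $(-7,-11)$ and $(65.7,65.7)$. Therefore

$$
\partial G_1/\partial q_j=118{,}800+144{,}000-262{,}800=0,\qquad \partial G_1/\partial y_j=-1.53,
$$

and the decision is optimal.

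Eliminating $q$, we find that $B=-\nabla^2V_1(x)$ has eigenvalue $(0.108^{-1}+0.0156^{-1})^{-1}$ along $(1,1)$ and eigenvalue $(0.036^{-1}+0.0292^{-1})^{-1}$ along $(1,-1)$. Thus $B_{11}\approx0.01488$ and $B_{12}\approx-0.00125$. Extra stock of either product raises the marginal value of its substitute.

## 7 Concluding Remarks

Under Assumption 1, the dynamic program preserves the one-period bounds on the strength of product interactions, although it need not preserve their signs. When $[1/K_{jk}]$ is Lorentzian, the limiting negative Hessians are exactly the entrywise products of $K$ with covariance matrices.

Three questions remain open. First, when the eigenvalue condition fails, we know the maximum of each $\rho(\cdot\,;L_1,L_2)$ over $\mathcal H$, but we do not know $\mathcal H$ itself. Second, the construction in Theorem 3 uses correlated noise and changing market sizes. The upper bounds apply to stationary systems and to independent noise, but those systems may generate smaller sets. Third, constraints that couple the shares, such as binding price floors, lie outside our analysis.

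## Appendix

### Proof of Proposition 1

Put $\theta=\alpha(q)/\alpha(\bar q)\in(0,1]$. Then $K_q-\theta K=\operatorname{Diag}(1/q_j-\theta/\bar q_j)$, which is nonnegative. The entrywise quotient of $K_q$ by $K$ is thus $\theta\mathbf 1\mathbf 1^\top$ plus a nonnegative diagonal matrix. This gives Assumption 1(a), and letting $q\to\bar q$ gives (b). By the Sherman–Morrison formula, $K^{-1}$ has negative off-diagonal entries. ∎

### Proof of Lemma 1

Let $D=\operatorname{Diag}(N_{jk}/\sqrt{N_{kk}})$. Then

$$
N=D(\mathbf 1\mathbf 1^\top-F)D. \tag{4}
$$

Row and column $k$ of $F$ vanish. The rest of $-DFD$ is the Schur complement of the positive entry $N_{kk}$ in $N$. By additivity of inertia, $N$ has exactly one positive eigenvalue if and only if this complement is negative semidefinite. ∎

### Proof of Lemma 2

(a) The first claim holds because $N_{jj}>0$, and the second follows by linearity. Finite pointwise convergence of concave functions on an open convex set is locally uniform. It therefore implies convergence in distributions.

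(b) Let $C$ be the linear part of the substitution. It links only variables of the same product, so $N\circ(C^\top AC)=C^\top(N\circ A)C$. This proves the claim for smooth $f$. For general $f$, mollify and apply (a).

(c) Write the matrix of Lemma 1 as $F=\sum_m\phi_m\phi_m^\top$. Let $D_m$ multiply each coordinate belonging to product $j$ by $(\phi_m)_j$. By (4),

$$
N\circ A\succeq0\iff A-\sum_mD_mAD_m\succeq0. \tag{5}
$$

Suppose first that $f$ is smooth, its Hessian in $z$ is negative definite, and the maximizer $z(x)$ is interior. Put $A=-\nabla^2f(x,z(x))$ and $B=-\nabla^2g(x)$, and write $A[w]=w^\top Aw$. By the implicit function theorem, $B[v]=\min_\zeta A[(v,\zeta)]$. For a minimizing $\zeta$,

$$
B[v]=A[(v,\zeta)]\ge\sum_mA[(D_mv,D_m\zeta)]\ge\sum_mB[D_mv].
$$

By (5), $N\circ B\succeq0$.

In general, let $Z_\eta$ be $Z$ with every face moved inward by $\eta$. Mollify $f$ at radius $\eta/2$. Then add $\eta$ times the sum of the logarithms of the distances from $z$ to the faces of $Z_\eta$. The result is $N$-concave and satisfies the conditions of the previous paragraph. Its maximum $g_\eta(x)$ is therefore $N$-concave.

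For fixed $x$, the mollification error tends to zero uniformly on $Z_\eta$. The added term is bounded above by a constant times $\eta$, and it tends to zero at each interior point of $Z$. Hence $g_\eta\to g$ pointwise, and (a) applies.

(d) The functions $v\mapsto\eta^{-2}\big(f(x+\eta v)-f(x)-\eta\nabla f(x)^\top v\big)$ are $N$-concave on the unit ball for small $\eta$. They converge to $\frac12v^\top\nabla^2f(x)v$. Apply (a). ∎

### Proof of Theorem 1

By Assumption 1(a), $K_q=K\circ\Sigma$ for some $\Sigma\succeq0$. So $N\circ K_q=(N\circ K)\circ\Sigma\succeq0$, and $r$ is $N$-concave.

Suppose that $V_{t+1}$ is $N$-concave, as is true for $t=T$. Since $\hat H_t$ is separable and convex, $\beta V_{t+1}-\hat H_t$ is $N$-concave. By Lemma 2(b), so is its composition with $(y,q)\mapsto y-\Lambda_t\circ q-\varepsilon_t$, for each realization of the noise. The function is Lipschitz and the noise is integrable, so Fubini's theorem carries the distributional inequality to the expectation. Thus $G_t$ is $N$-concave.

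The same argument applies to $G_t(x+o,q)$ as a function of $(x,o,q)$, where $o$ is the order vector. Finally,

$$
V_t(x)=\lim_{m\to\infty}\ \max_{o\in[0,m]^J,\ q\in\mathcal Q}G_t(x+o,q).
$$

Lemma 2(c) and (a) complete the induction. The statement about $\mathcal H$ follows from Lemma 2(d) by taking limits. ∎

### Proof of Theorem 2

We first reduce the theorem to a choice of weights.

**Lemma 3** *Let $\Omega=\operatorname{Diag}(\omega)$, where $\omega>0$, $\omega=1/\tau$ on $L_1$, and $\omega=\tau$ on $L_2$. If $\Omega W+W\Omega\succeq0$, then $\rho(B;L_1,L_2)\le2/(\tau+\tau^{-1})$ for all $B\in\mathcal H$.*

*Proof.* The matrix $N=[\omega_i+\omega_j]$ has positive entries and equals

$$
\tfrac12(\omega+\mathbf 1)(\omega+\mathbf 1)^\top-\tfrac12(\omega-\mathbf 1)(\omega-\mathbf 1)^\top .
$$

It is therefore Lorentzian. Also, $N\circ K=\Omega K+K\Omega=K(\Omega W+W\Omega)K\succeq0$. Theorem 1 gives $\Omega B+B\Omega\succeq0$. Evaluate this form at $\lambda v_1+v_2$, with $v_i$ supported on $L_i$. For all real $\lambda$,

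$$
\tau^{-1}\lambda^2\,v_1^\top Bv_1+(\tau+\tau^{-1})\lambda\,v_1^\top Bv_2+\tau\,v_2^\top Bv_2\ge0 .
$$

The discriminant is nonpositive, which is the claim. ∎

Let $\rho=\rho(K;L_1,L_2)$. Since $K$ is positive and positive definite, $0<\rho<1$. Choose $\tau\in(0,1)$ with $\tau+\tau^{-1}=2/\rho$. Then

$$
\rho-\tau=\tau(1-\tau\rho)>0. \tag{6}
$$

We construct weights for this $\tau$ in three steps.

*Step 1: Nonnegative extremal vectors.* Put $P_1=K(L_1)^{-1}K(L_1,L_2)$ and $P_2=K(L_2)^{-1}K(L_2,L_1)$. Both are nonnegative by (1). The number $\rho$ is the largest singular value of $K(L_1)^{-1/2}K(L_1,L_2)K(L_2)^{-1/2}$, so $P_1P_2$ has spectral radius $\rho^2$.

By the Perron–Frobenius theorem, $P_1P_2s_1=\rho^2s_1$ for some nonzero $s_1\ge0$. Set $s_2=P_2s_1/\rho\ge0$, so that $P_1s_2=\rho s_1$. Extend $s_1$ and $s_2$ by zero to $\mathcal J$, and let $f_i=Ks_i>0$. Then

$$
f_2=\rho f_1\ \text{ on }L_1,\qquad f_1=\rho f_2\ \text{ on }L_2 .
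$$

*Step 2: The weights.* The vector $f_1-\rho f_2$ vanishes on $L_2$. Its image under $W$ is $s_1-\rho s_2$, which equals $s_1\ge0$ on $L_2^c$. Since $W(L_2^c)^{-1}\ge0$, we get $f_1\ge\rho f_2$ everywhere. By symmetry, $f_2\ge\rho f_1$.

Because $\tau<\rho$, the vectors $g_1=f_1-\tau f_2$ and $g_2=f_2-\tau f_1$ are strictly positive. Define $\omega_j=g_{1j}/g_{2j}$. By (6), $\omega=1/\tau$ on $L_1$ and $\omega=\tau$ on $L_2$.

*Step 3: Semidefiniteness.* The symmetric matrix $S=\Omega W+W\Omega$ has nonpositive off-diagonal entries. Moreover,

$$
Sg_2=\Omega Wg_2+Wg_1=\Omega(s_2-\tau s_1)+(s_1-\tau s_2)=0,
$$

as one checks on $L_1$, on $L_2$ and elsewhere. Consequently, for every $v$,

$$
v^\top Sv=\sum_{i<j}(-S_{ij})\,g_{2i}\,g_{2j}\Big(\frac{v_i}{g_{2i}}-\frac{v_j}{g_{2j}}\Big)^2\ge0 .
$$

Lemma 3 now proves the theorem. ∎

### Proof of Theorem 3

*The last period.* Use time-invariant costs $c,h,b$, and let the last period have deterministic demand $\mu q$. Put $\pi(q)=\beta r(q)-c^\top q$ and $\tilde h=h+(1-\beta)c$. With $s=y-\mu q$,

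$$
G_T=\mu\pi(q)-\tilde h^\top s^+-\big(b-(1-\beta)c\big)^\top s^- .
$$

The best feasible $s$ is $(x-\mu q)^+$. Therefore

$$
V_T(x)=\max_{q\in\mathcal Q}\big\{\mu\pi(q)-\tilde h^\top(x-\mu q)^+\big\}. \tag{7}
$$

Two facts follow. First, $V_T$ is constant on $\{x\le0\}$. Second, $V_T(x)=\mu\pi(x/\mu)$ whenever $x/\mu$ is interior and $-\tilde h<\nabla\pi(x/\mu)<0$, because $q=x/\mu$ then satisfies the optimality condition in (7).

*The construction.* Fix $\Sigma\succeq0$ and an interior point $z$ of $\mathcal Q$. Let $\xi$ be a finitely supported random vector with mean zero and covariance $\Sigma$. Choose $c>0$ with $\nabla\pi(z)<0$. For large $n$, let second-period demand be $n^{-2}q$. Let first-period demand be

$$
nq+\xi\circ(q-\hat q)\quad\text{or}\quad 3nq,
$$

according to a fair coin independent of $\xi$. This has the form (3), with $\mu_1=2n$. We choose $\hat q$ and a target share $q^\circ$ in one of two ways:

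- In general, take $\hat q=q^\circ=z$.
- For linear demand with $\underline q=0$, take $\hat q=0$ and $q^\circ=n^{-5/2}\mathbf 1$. Demand is then Additive-Diag, and it is nonnegative for large $n$.

Let $y^\circ=n^{-2}z+nq^\circ$. At $(y^\circ,q^\circ)$, the first outcome leaves inventory $n^{-2}z_\xi$. Here $z_\xi=z$ under the first choice and $z_\xi=z-n^{-1/2}\xi$ under the second. In both cases $z_\xi\to z$ and $K_{z_\xi}=K_z$. The second outcome leaves $n^{-2}z-2nq^\circ$, which is negative for large $n$.

Suppose that $\tilde h>-\nabla\pi$ near $z$, as we arrange below. Then, near $(y^\circ,q^\circ)$ and up to a constant,

$$
\begin{aligned}
G_1(y,q)={}&2n\beta\big(r(q)-c^\top q\big)-(1-\beta)c^\top y+\tfrac12b^\top(y-3nq)-\tfrac12h^\top(y-nq)\\
&+\frac{\beta}{2n^2}\,E\,\pi\Big(n^2\big(y-nq-\xi\circ(q-\hat q)\big)\Big).
\end{aligned} \tag{8}
$$

*Optimality.* Set

$$
h=3b-4\beta\big(\nabla r(q^\circ)-c\big)+\beta E\big[(\mathbf 1+\xi/n)\circ\nabla\pi(z_\xi)\big].
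$$

This makes the gradient of (8) in $q$ vanish at $(y^\circ,q^\circ)$. The vector $h-3b$ is bounded uniformly in $b$ and in large $n$. The gradient in $y$ is

$$
-(1-\beta)c+\tfrac12(b-h)+\tfrac\beta2E\nabla\pi(z_\xi),
$$

which is $-b$ plus a similarly bounded vector. Fix $b$ so large that this gradient is negative, $b>(1-\beta)c$, $h>0$, and $\tilde h>-\nabla\pi$ near $z$.

The Hessian of (8) in $q$ is negative definite. For $x$ near $y^\circ$, the implicit function theorem gives an interior $q(x)$ with $\nabla_qG_1(x,q(x))=0$ and $\nabla_yG_1(x,q(x))<0$. By concavity, $(x,q(x))$ is optimal. Hence $V_1$ is twice continuously differentiable near $y^\circ$.

*The Hessian.* Let $B_n=-\nabla^2V_1(y^\circ)$. Perturb $y$ by $v$ and $q$ by $w/n$ in (8). Since $E\xi=0$ and $E[(\xi\circ w)^\top K_z(\xi\circ w)]=w^\top(K_z\circ\Sigma)w$, we obtain

$$
v^\top B_nv=\min_w\Big\{\frac{\beta^2n^2}{2}(v-w)^\top K_z(v-w)+w^\top M_nw\Big\},\qquad
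M_n=\frac{\beta^2}{2}K_z\circ\Sigma+\frac{2\beta}{n}K_{q^\circ}.
$$

Under both choices, $K_{q^\circ}=K_z$. Therefore

$$
B_n=M_n-M_n\Big(M_n+\frac{\beta^2n^2}{2}K_z\Big)^{-1}M_n\longrightarrow\frac{\beta^2}{2}K_z\circ\Sigma .
$$

Rescale $\Sigma$, and let $K_z\to K$ using Assumption 1(b). ∎

### Proof of Theorem 4

Let $N=[1/K_{ij}]$. The matrix of Lemma 1 is then

$$
F^k=\Big[1-\frac{K_{ik}K_{jk}}{K_{ij}K_{kk}}\Big]_{i,j}. \tag{9}
$$

Suppose that $N$ is Lorentzian. Since $N\circ K=\mathbf 1\mathbf 1^\top$, Theorem 1 gives $N\circ B\succeq0$ for all $B\in\mathcal H$. So $B=K\circ(N\circ B)\in\mathcal C(K)$. Theorem 3 gives the reverse inclusion.

Suppose instead that $N$ is not Lorentzian. Fix $k$ and an interior point $z$, and consider (7) with $T=1$ and $\mu=1$. Choose $c>0$ with $c>\nabla r(z)$, so that $\nabla\pi(z)<0$. Set $h_k=\beta(c_k-\partial_kr(z))>0$, which makes $\partial_k\pi(z)=-\tilde h_k$. Take $b$ and the other holding costs large.

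Consider states $x$ near a point with $x_j=z_j$ for $j\ne k$ and $x_k>z_k$. The maximizer in (7) has $q_j=x_j$ for $j\ne k$, while $q_k<x_k$ solves $\partial_k\pi(q)=-\tilde h_k$. At that point, $-\nabla^2V_1$ is $\beta$ times the Schur complement of the $(k,k)$ entry of $K_z$, padded with zeros.

As $K_z\to K$, this matrix tends to $\beta K\circ F^k$. By Lemma 1, the limit lies outside $\mathcal C(K)$. The cone is closed, so the negative Hessian itself lies outside it for a suitable $z$. ∎

### Proof of Proposition 2

(a) Let $\sigma$ be the smallest entry of $K$. Let $E_s$ be the zero-one matrix of the relation $K_{ij}\ge s$. This relation is symmetric and transitive. Up to a permutation, $E_s$ is thus a direct sum of all-ones blocks and a zero block, so $E_s\succeq0$. Now

$$
[1/K_{ij}]=\sigma^{-1}\mathbf 1\mathbf 1^\top-\int_\sigma^\infty E_s\,s^{-2}\,ds .
$$

This matrix has at most one positive eigenvalue. Its trace is positive, so it has exactly one.

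(b) By Lemma 1, it suffices to show that (9) is positive semidefinite for one $k$, and it then is so for all $k$. By (2), $K_{ij}K_{kk}\ge K_{ik}K_{jk}$ for all $i,j,k$. Applying this inequality twice gives $0\le F^k_{ij}\le F^k_{ii}$. Row and column $k$ vanish, so $F^k$ is diagonally dominant when $J\le3$. This settles those cases.

For $J\ge4$, we use induction. A 2-connected graph on at least four vertices contains a cycle of length at least four. Our graph therefore has a cut vertex $k$. Split $\mathcal J\setminus\{k\}$ into nonempty sets $L_1,L_2$ with no edges between them. By (2), $K\circ F^k$ is block diagonal with respect to this split, and hence so is $F^k$.

The inverse of $K(L_i\cup\{k\})$ is a Schur complement of $W$. It differs from $W(L_i\cup\{k\})$ only in the $(k,k)$ entry. So $K(L_i\cup\{k\})$ satisfies the induction hypothesis, and $F^k(L_i)\succeq0$ for $i=1,2$.

(c) Let $A$ be the adjacency matrix of a cycle of length $m\ge4$ in the graph, and put $K^\eta=(I-\eta A)^{-1}=\sum_{n\ge0}\eta^nA^n$. As $\eta\downarrow0$, the entry $K^\eta_{ij}$ is asymptotic to $\eta^{\operatorname{dist}(i,j)}$ times the number of shortest paths from $i$ to $j$ along the cycle. Thus $\eta^{\lfloor m/2\rfloor}[1/K^\eta_{ij}]$ converges.

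For even $m$, the limit is half the antipodal permutation matrix, which has $m/2\ge2$ positive eigenvalues. For odd $m$, the limit is the adjacency matrix of an $m$-cycle, which has the positive eigenvalues $2$ and $2\cos(2\pi/m)$. Fix $\eta<1/2$ so small that $[1/K^\eta_{ij}]$ has at least two positive eigenvalues.

Pad $A$ with zeros, and let $A'$ be the adjacency matrix of the remaining edges. For small $\eta'>0$, the matrix $W=I-\eta A-\eta'A'$ is strictly diagonally dominant and has the given graph. Take $U=2W$. As $\eta'\downarrow0$, the submatrix of $K=W^{-1}$ on the cycle tends to $K^\eta$. By continuity and interlacing, $[1/K_{ij}]$ has at least two positive eigenvalues for small $\eta'$. ∎

### Proof of Corollary 2

Proposition 2(a) and Theorem 4 give $\mathcal H=\mathcal C(K)$. For the logit matrix, $\alpha(\bar q)[B_{jk}/K_{jk}]=B-\operatorname{Diag}(\kappa_jB_{jj})$. ∎

### Proof of Corollary 3

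(a) Take the matrix $N=[\omega_i+\omega_l]$ constructed in the proof of Theorem 2 for $L_1=\{j\}$ and $L_2=\{k\}$. By Theorem 1 and Lemma 2, applied to expanding boxes, $g$ is $N$-concave. The discriminant argument of Lemma 3 then shows that $B=-\nabla^2g$ satisfies $B_{jk}^2\le\rho_{jk}^2B_{jj}B_{kk}$. By the implicit function theorem, the two slopes are $-B_{jk}/B_{jj}$ and $-B_{jk}/B_{kk}$.

(b) Under Additive-I demand, there is a concave function $\varphi$ such that

$$
V_t(x)=\max_{q\in\mathcal Q}\big\{\mu_t\big(\beta r(q)-c_t^\top q\big)+\varphi(x-\mu_tq)\big\}.
$$

Let $q^*$ be an interior maximizer. Using the share $q^*+v/\mu_t$ at the state $x+v$ gives a smooth lower bound on $V_t$ that is tight at $x$. By concavity, $V_t$ is differentiable there, and

$$
\nabla V_t(x)=\beta\nabla r(q^*)-c_t=2\beta p^*(x)-\beta U^{-1}a-c_t .
$$

The Jacobian of $p^*$ is therefore $\nabla^2V_t/(2\beta)$. Apply Theorem 2. ∎

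### Proof of Corollary 4

We use exponential weights, following Combes and Thomas (1973). Let $\cosh\theta=1/\delta$ with $\theta>0$, and put $\psi_j=\theta\min\{\operatorname{dist}(j,L_1),m\}$. Set $\omega_j=e^{m\theta-2\psi_j}$ and $\tau=e^{-m\theta}$. Then $\omega=1/\tau$ on $L_1$ and $\omega=\tau$ on $L_2$.

The matrix $\Omega W+W\Omega$ is diagonally congruent to $I-[A_{ij}\cosh(\psi_i-\psi_j)]$. The subtracted matrix lies entrywise between $0$ and $A\cosh\theta$, so its spectral radius is at most one. Hence $\Omega W+W\Omega\succeq0$, and Lemma 3 gives the bound. ∎
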